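\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myLem}{Lemma}
\newtheorem{myRem}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Polylogarithmic Disturbance Amplification in Heterogeneous Platoons with Sparse Directed Acyclic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platoon with directed acyclic interactions can be stabilized one vehicle at a time. In chains and trees, however, a disturbance grows exponentially with the number of hops it travels. This paper shows that acyclicity does not force such growth. We consider $N$ linear third-order vehicles under constant spacing and static relative feedback, with fixed gains and a nonnegative acceleration gain. The topology must be sparse: followers have bounded in-degree and out-degree, and $O(\log N)$ of them hear the leader. Links may be weighted and of any length. There are three findings. 1) For every compact set of parameters in which the velocity gain exceeds the product of the time lag and the position gain, one sparse acyclic topology keeps the root-mean-square tracking gain at $O(\log^{7/2}N)$ for every arrangement of the vehicles, with a stability margin independent of $N$. For identical vehicles, each individual gain is $O(\log^{9/2}N)$. 2) No sparse directed topology does better than order $\log N$, and for identical vehicles with the opposite strict inequality, every stable one amplifies by a power of $N$. 3) For identical vehicles with a moderate velocity gain and a small fixed position gain, an explicit unweighted topology with at most two neighbors per vehicle achieves $O(\log^5N)$.
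\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{V}{ehicle-to-vehicle} communication turns the information flow of a platoon into a design variable. Directed acyclic graphs (DAGs) are an attractive choice. Zheng \emph{et al.}~\cite{zheng} proved that a heterogeneous platoon on a DAG is stable exactly when each vehicle satisfies a local condition. Vehicles can thus be appended without retuning and without loss of stability margin. That work left open how disturbances propagate in heterogeneous platoons under different topologies.

For constant spacing and fixed gains, the known answers are discouraging. Seiler \emph{et al.} showed that predecessor following amplifies disturbances exponentially in the platoon size $N$~\cite{seiler}. Middleton and Braslavsky gave conditions for string instability of heterogeneous platoons with a limited communication range~\cite{middleton}. For bidirectional chains, Herman \emph{et al.} showed that a Laplacian spectrum bounded away from zero also causes exponential growth~\cite{herman}. Undirected topologies have their own limitations~\cite{yadlapalli,tegling}. In particular, their $\mathcal H_\infty$ norm is at least of order $N$ divided by the number of followers that hear the leader~\cite{zhengH}. On a directed tree, the amplification is exponential in the depth (see~\cite{seiler,hao1}), so a balanced tree of bounded degree amplifies by a power of $N$. To our knowledge, this is the best scaling previously available with bounded degrees, fixed gains, and a size-independent stability margin. Other remedies broadcast the leader's state to every follower~\cite{seiler}, let the gains grow along the string~\cite{khatir}, give each position its own dynamic controller~\cite{pates}, or change the consensus protocol~\cite{hansson}.

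Here we keep the vehicles and the control law of~\cite{zheng}, allow nonnegative link weights, and ask what the topology alone can achieve when it is sparse (Definition~\ref{def:1}). The acceleration gain is assumed nonnegative, and the length of links is not restricted. The contributions are the following.
\begin{enumerate}
\item We construct a sparse weighted DAG whose amplification is polylogarithmic in $N$. It applies to any compact set of parameters with $k_v>\tau k_p$, where $\tau$ is the time lag and $k_p,k_v$ are the position and velocity gains. The bound holds in root mean square over the followers for every heterogeneous arrangement, and for each follower when the vehicles are identical.
\item We show that this gain condition is sharp, apart from the case of equality. For identical vehicles with $k_v<\tau k_p$, every stable sparse topology amplifies by a power of $N$, even if cycles are allowed. Growth of order $\log N$ is unavoidable for any bounded gains.
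\item We give an explicit unweighted DAG in which each follower listens to at most two vehicles. Its amplification is polylogarithmic for identical vehicles with a moderate velocity gain and a sufficiently small fixed position gain.
\end{enumerate}

The idea is to sort the vehicles into $O(\log N)$ interleaved levels. Each vehicle listens only to vehicles ahead of it, yet each level listens to both adjacent levels. The DAG then imitates a symmetric bidirectional chain of length $O(\log N)$, and such chains amplify only polynomially in their length~\cite{hao2}. The interleaving resembles a skip list~\cite{pugh} or a multigrid cycle. We control the error of the imitation with Kato's method of factorized perturbations~\cite{kato}, and we treat heterogeneity by a numerical range argument in the spirit of~\cite{lestas}.

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} contains the construction and its analysis, Section~\ref{sec:4} the lower bounds, and Section~\ref{sec:5} the two-neighbor design. Section~\ref{sec:6} concludes.

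\emph{Notations}: The imaginary unit is $j$, the Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. The symbol $\|\cdot\|$ denotes an $\mathcal L_2$ norm or the induced operator norm. We write $L=\log_2(2N)$. The positive constants $c$ and $C$ may change from line to line and never depend on $N$ or on the frequency.

\section{Problem Statement: Amplification under Sparse Interactions}\label{sec:2}

\subsection{Model of the Platoon}

The leader has index $0$ and an arbitrary acceleration $a_0\in\mathcal L_2$. Follower $i\in\{1,\dots,N\}$ obeys
\[
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i+w_i,
\]
where $w_i$ is a disturbance. For a constant desired gap $d_{\rm des}$, the tracking error is $e_i=p_i-p_0+i\,d_{\rm des}$, and $e_0=0$. The controller is
\[
u_i=-\sum_{r=0}^N a_{ir}\big[k_{ip}(e_i-e_r)+k_{iv}(v_i-v_r)+k_{ia}(a_i-a_r)\big],
\]
with weights $a_{ir}\ge0$, $a_{ii}=0$, and $\bar a_i=\sum_{r=0}^N a_{ir}>0$. If $a_{ir}>0$, we say that $i$ listens to $r$ and that $r$ is heard by $i$. A topology is \emph{look-ahead} if this happens only for $r<i$. Such a topology is a DAG.

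The \emph{type} of follower $i$ is $(\tau_i,\kappa_{ip},\kappa_{iv},\kappa_{ia})$, where $\kappa_{i\sharp}=\bar a_ik_{i\sharp}$ are its total gains. Vehicles of the same type are called identical. For each type, let
\[
K(s)=\kappa_as^2+\kappa_vs+\kappa_p,\qquad \phi(s)=\frac{s^2(\tau s+1)}{K(s)},\qquad T(s)=\frac1{1+\phi(s)}.
\]
Put $W=[a_{ir}/\bar a_i]_{i,r=1}^N$ and $\Phi=\operatorname{diag}\{\phi_i\}$. With zero initial errors, the Laplace transforms satisfy
\begin{equation}\label{eq:loop}
(I-W+\Phi)e=d,\qquad d_i=\frac{w_i-(\tau_is+1)a_0}{K_i(s)}.
\end{equation}
The closed-loop poles are the roots of
\begin{equation}\label{eq:char}
\det\big(\operatorname{diag}\{s^2(\tau_is+1)\}+\operatorname{diag}\{K_i(s)\}(I-W)\big).
\end{equation}
All types in this paper satisfy
\begin{equation}\label{eq:stab}
\tau>0,\qquad \kappa_p>0,\qquad \kappa_a\ge0,\qquad (1+\kappa_a)\kappa_v>\tau\kappa_p .
\end{equation}
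This is the part $\kappa_a\ge0$ of the stability region in~\cite[Theorem 2]{zheng}. Indeed, on a DAG the polynomial~\eqref{eq:char} is the product of the cubics $\tau_is^3+s^2+K_i(s)$, and~\eqref{eq:stab} makes them Hurwitz.

\subsection{The Topology Design Problem}

\begin{myDef}\label{def:1}
A topology is \emph{$\Delta$-sparse} if every follower listens to at most $\Delta$ vehicles and is heard by at most $\Delta$ vehicles, and the leader is heard by at most $\Delta L$ followers.
\end{myDef}

For a stable platoon, let $H_i(s)$ be the transfer function from $a_0$ to $e_i$. We measure amplification by
\[
\gamma_{\rm rms}=\sup_\omega\Big(\frac1N\sum_{i=1}^N|H_i(j\omega)|^2\Big)^{1/2},\qquad
\gamma_{\max}=\sup_\omega\max_i|H_i(j\omega)|,
\]
and by the $\mathcal H_\infty$ norm $\gamma_{\rm all}$ from the vector $w$ to the vector $e$, as in~\cite{zhengH}. Note that $\gamma_{\rm rms}\le\gamma_{\max}$. Upper bounds pass to the spacing errors $e_i-e_{i-1}$ at the cost of a factor $2$. With $\Delta$ and the set of types fixed, we address three issues:
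\begin{enumerate}
\item \emph{Achievability}: how slowly can the amplification grow on a $\Delta$-sparse DAG?
\item \emph{Limitations}: for which gains in~\eqref{eq:stab} is slow growth impossible?
\item \emph{Simple designs}: can slow growth be obtained with unit weights and two neighbors?
\end{enumerate}

\section{A Sparse Acyclic Topology with Polylogarithmic Amplification}\label{sec:3}

In this section, $\mathcal T$ is a compact set of types that satisfy~\eqref{eq:stab} and
\begin{equation}\label{eq:good}
\kappa_v>\tau\kappa_p .
\end{equation}
Uniformly on $\mathcal T$ and for $\omega\geq0$, we have $c(1+\omega)\le|K(j\omega)|\le C(1+\omega^2)$. Hence
\begin{equation}\label{eq:d}
|d_i(j\omega)|\le C\big(|a_0(j\omega)|+|w_i(j\omega)|\big).
\end{equation}
A direct computation gives
\begin{equation}\label{eq:im}
\Im\phi(j\omega)=\frac{\omega^3(\kappa_v-\tau\kappa_p+\tau\kappa_a\omega^2)}{|K(j\omega)|^2}.
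\end{equation}
Therefore there are $\Omega,C_*\ge1$ and $c_*>0$, depending only on $\mathcal T$, such that
\begin{equation}\label{eq:phi}
\begin{aligned}
&|\phi(j\omega)|\le C_*\omega^2,\quad \Im\phi(j\omega)\ge c_*\omega^3 &&\text{for }0\le\omega\le\Omega,\\
&|\phi(j\omega)|\ge3 &&\text{for }\omega\ge\Omega .
\end{aligned}
\end{equation}

\subsection{Multiscale Topology}

Fix integers $b\ge8$ and $\Lambda\ge2$, and put $A=\ln b$. A \emph{cell of level} $l\ge0$ is an interval $[nb^l,(n+1)b^l)$ with $n\in\mathbb Z$. List the cells contained in $[0,\infty)$ as $I_1,I_2,\dots$ by increasing right endpoint, breaking ties by level. Follower $i$ corresponds to $I_i$, whose length is denoted by $|I_i|$. Define the probability densities
\[
q_l(y)=\frac1{Ay}\quad\text{for }\Lambda b^l\le y\le\Lambda b^{l+1},\qquad q_l(y)=0\quad\text{otherwise}.
\]
Suppose that $I_i$ has level $l$. For each cell $I'$ of level $l'\in\{l+1,\max(l-1,0)\}$, set
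\begin{equation}\label{eq:weights}
a(I_i,I')=\frac1{2|I_i|}\int_{I_i}\int_{I'}q_{\max(l,l')}(y-y')\,dy'\,dy ,
\end{equation}
and give weight zero to all other cells. Let $a_{ir}=a(I_i,I_r)$ for $r\ge1$, and let $a_{i0}$ be the total weight of the cells in $(-\infty,0)$. Each of the two levels receives total weight $1/2$, so $\bar a_i=1$.

\begin{myLem}\label{lem:1}
This topology is look-ahead, and its first $N$ followers form a $3\Lambda b^2$-sparse topology. The cells $I_1,\dots,I_N$ lie in $[0,N)$ and have levels below $h=\lfloor\log_bN\rfloor+1\le L$.
\end{myLem}

\begin{IEEEproof}
If $a(I_i,I')>0$, then $y-y'\ge\Lambda|I'|>|I'|$ for some $y\in I_i$ and $y'\in I'$. Thus $I'$ ends before $I_i$ does. The last claim holds because $[0,N)$ contains $N$ cells of level $0$.

Linked cells have lengths within a factor $b$, and their distance is at most $\Lambda b^2$ times the smaller length. Hence a cell listens to at most $\Lambda b^2+b+2$ cells in each of two levels, and the same count applies to the cells that hear it. A cell of level $l$ listens to the leader only if its left endpoint is below $\Lambda b^{l+2}$. There are $\Lambda b^2$ such cells per level.
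\end{IEEEproof}

\subsection{Comparison with a Symmetric Chain}

Let $\mathcal X=\mathcal L_2(\mathbb R;\mathbb C^h)$. Its elements are written $f=(f_0,\dots,f_{h-1})$, with the conventions $f_{-1}=f_0$ and $f_h=0$. Let $E$ replace each $f_l$ by its averages over the cells of level $l$, and define
\[
(Qf)_l=\tfrac12\,(q_l*f_{l-1}+q_{l+1}*f_{l+1}).
\]
Both operators have norm at most one. For a fixed $\omega$, we now let $\Phi$ act on $\mathcal X$ as follows. If $i\le N$ and $I_i$ has level $l$, it multiplies $f_l$ on $I_i$ by $\phi_i(j\omega)$. On all remaining cells it multiplies by $\phi_1(j\omega)$. We shall solve~\eqref{eq:loop} by inverting
\[
\mathcal A_\omega=I-QE+\Phi .
\]
With $\hat f(\xi)=\int f(y)e^{-j\xi y}dy$, we use the norms
\[
\|f\|_p=\Big(\frac1{2\pi}\int|\hat f(\xi)|^p\,d\xi\Big)^{1/p},\qquad p=1,2,
\]
and the operator norms they induce. Then $\|f\|_2=\|f\|$ and $\sup_y|f(y)|\le\|f\|_1$.

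For $\xi\ne0$, let $m=m(\xi)$ be the least integer with $\Lambda b^m|\xi|\ge1$, and set
\[
\nu_l=\begin{cases}1,&l\le m-2,\\ \Re\hat q_l(\xi),&l=m-1,\\ 0,&l\ge m,\end{cases}
\qquad\qquad \rho_l=\min(1,2^{l-m}).
\]
Define the self-adjoint Fourier multipliers $S$, $J$, and $M$ by
\[
(\widehat{Sf})_l=\tfrac12\,(\nu_l\hat f_{l-1}+\nu_{l+1}\hat f_{l+1}),\qquad (\widehat{Jf})_l=\rho_l\hat f_l,\qquad M=I-S .
\]
At each $\xi$, the matrix $S$ describes a symmetric chain that is cut at level $m$, and $J$ observes the levels near and beyond the cut. The next lemma shows that $QE$ differs from $S$ by a small operator that factors through $J$ on both sides.

\begin{myLem}\label{lem:2}
We have $QE-S=JYJ$, where $\|Y\|_p\le C(1/A+1/\Lambda)$ for $p=1,2$ and $C$ is an absolute constant.
\end{myLem}

\begin{IEEEproof}
We treat the two terms of $QE-S=(Q-S)-Q(I-E)$ in turn.

\emph{1) The term $Q-S$.} With $\eta=\Lambda b^l\xi$, we have $\hat q_l=A^{-1}\int_1^be^{-j\eta y}\,dy/y$. Therefore
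\[
|\hat q_l|\le\frac2{A|\eta|},\qquad |\Im\hat q_l|\le\frac2A,\qquad |1-\hat q_l|\le\frac{b|\eta|}A .
\]
The first bound follows by integration by parts. The second holds because $0\le\int_0^x\sin y\,dy/y\le2$ for $x\ge0$, and the third because $|1-e^{-j\eta y}|\le|\eta|y$.

Apply these bounds for $l\ge m$, $l=m-1$, and $l\le m-2$, respectively. In the last case $b|\eta|\le b^{l-m+2}\le4^{l-m+2}$. We obtain $|\hat q_l-\nu_l|\le16\rho_l^2/A$ for all $l$. Since $\rho_l\le2\rho_{l-1}$, the matrix $J^{-1}(Q-S)J^{-1}$ has entries of modulus at most $16/A$. At most two entries in each row and column are nonzero, so its norm is at most $32/A$ for every $\xi$.

\emph{2) The term $Q(I-E)$.} The input component $l$ feeds at most two output components $l'$, with $|l'-l|\le1$, through a kernel $q\in\{q_l,q_{l+1}\}$. Use the variable $\zeta=b^l\xi$. For $l<m$ we have $\Lambda|\zeta|\le4^{l-m+1}=4\rho_l^2$, so in all cases $\rho_l\ge\frac12\min(1,\Lambda|\zeta|)^{1/2}$. Also $|\hat q|\le\min(1,1/(\Lambda|\zeta|))$. Consequently
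\begin{equation}\label{eq:sym}
\frac{|\hat q|}{\rho_{l'}}\le\frac4{\Lambda|\zeta|},\qquad \frac1{\rho_l}\le2\max(1,|\zeta|^{-1/2}).
\end{equation}
By Poisson summation, $I-E$ acts on the values of $\hat f_l$ along each coset $\zeta+2\pi\mathbb Z$ by the matrix
\[
P(\zeta,\zeta')=\delta_{\zeta\zeta'}-\psi(\zeta)\overline{\psi(\zeta')},\qquad \psi(\zeta)=\frac{1-e^{-j\zeta}}{j\zeta}.
\]
On each coset $\sum|\psi|^2=1$, so $P$ is an orthogonal projection. Moreover $1-|\psi(\zeta)|^2\le\min(1,\zeta^2)$. By~\eqref{eq:sym}, each block of $J^{-1}Q(I-E)J^{-1}$ equals
\[
\Lambda^{-1}B,\qquad B(\zeta,\zeta')=|\zeta|^{-1}P(\zeta,\zeta')\max(1,|\zeta'|^{-1/2}),
\]
up to diagonal factors bounded by absolute constants.

For $p=2$, the squared Hilbert--Schmidt norm of $|\zeta|^{-1}P$ on a coset is $\sum(1-|\psi(\zeta)|^2)/\zeta^2\le C$. Since $P=P^2=P^*$ and $\max(1,|\zeta|^{-1/2})\le1+|\zeta|^{-1}$, it follows that $\|B\|\le C$. The block structure is tridiagonal, so the whole operator has norm at most $C/\Lambda$.

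For $p=1$, note that $|\zeta\psi(\zeta)|$ is constant on a coset, which gives $|\psi(\zeta)\psi(\zeta')|/|\zeta|=|\psi(\zeta)|^2/|\zeta'|$. The column sums of $B$ are therefore
\[
\sum_\zeta|B(\zeta,\zeta')|=\frac{2(1-|\psi(\zeta')|^2)}{|\zeta'|}\max(1,|\zeta'|^{-1/2})\le2\min(|\zeta'|,|\zeta'|^{-1})^{1/2}.
\]
Hence
\[
\|J^{-1}Q(I-E)J^{-1}f\|_1\le\frac C\Lambda\int\sum_l\min\big(b^l|\xi|,(b^l|\xi|)^{-1}\big)^{1/2}|\hat f_l(\xi)|\,d\xi\le\frac C\Lambda\|f\|_1,
\]
where the last step is the Cauchy--Schwarz inequality in $l$.
\end{IEEEproof}

Slowly varying modes of the chain are small near the cut. The following estimate quantifies this.

\begin{myLem}\label{lem:3}
We have $(2h^2)^{-1}I\preceq M\preceq2I$. Moreover, with an absolute constant $C$,
\begin{equation}\label{eq:trace}
\|Jf\|\le C\|Mf\|^{3/4}\|f\|^{1/4}\qquad\text{for all }f\in\mathcal X .
\end{equation}
\end{myLem}

\begin{IEEEproof}
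By Plancherel's theorem and H\"older's inequality, it suffices to treat one $\xi$ and a vector $f\in\mathbb C^h$. Since $|\nu_l|\le1$, we have $\|S\|\le1$, and every term in
\begin{equation}\label{eq:form}
2f^*Mf=(1-\nu_0)|f_0|^2+\sum_{l=1}^h\big(|f_{l-1}|^2+|f_l|^2-2\nu_l\Re\bar f_{l-1}f_l\big)
\end{equation}
is nonnegative. The sum is at least $\sum_{l=1}^h(|f_{l-1}|-|f_l|)^2\ge|f|^2/h^2$, because $f_h=0$. This proves the first claim.

Put $g=Mf$ and $X=|g|^{3/4}|f|^{1/4}$, so that $|g|\le2X$. For $l\ge m$ we have $f_l=g_l$, which controls these components and settles the case $m\le0$. Otherwise let $n=\min(m,h)$. As $\rho_l\le2^{l-n}$ for $l<n$, it remains to prove
\begin{equation}\label{eq:linear}
|f_l|\le C(n-l)X\qquad(0\le l<n).
\end{equation}
Write $\nu=\nu_{n-1}$. If $n=1$, then $g_0=(1-\nu/2)f_0$, and~\eqref{eq:linear} follows.

Let $n\ge2$, and put $\delta_l=f_{l-1}-f_l$ for $0\le l\le n-2$. In this range $\nu_l=1$, so~\eqref{eq:form} gives $|\delta|^2\le2|f||g|$. Also $\delta_0=0$ and $\delta_{l+1}-\delta_l=2g_l$ for $l\le n-3$. Summing the increments of $|\delta_l|^2$, as in Agmon's inequality, yields
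\[
|\delta_l|^2\le4|g||\delta|\le6X^2 .
\]
Rows $n-1$ and $n-2$ of $Mf=g$ give
\[
f_{n-1}=g_{n-1}+\tfrac12\nu f_{n-2},\qquad (2-\nu^2)f_{n-2}=4g_{n-2}+2\delta_{n-2}+2\nu g_{n-1}.
\]
Thus $|f_{n-2}|$ and $|f_{n-1}|$ are at most $CX$. Adding up the differences $\delta_l$ proves~\eqref{eq:linear}.
\end{IEEEproof}

The exponents in~\eqref{eq:trace} exactly balance the cubic damping in~\eqref{eq:phi}. This is why the last bound below is uniform in $h$ and $\omega$.

\begin{myLem}\label{lem:4}
Let $0\le\omega\le\Omega$ and $\lambda=\max(\omega,1/h)^2$. Then $G=(M+\Phi)^{-1}$ exists, and
\[
\|G\|\le C\lambda^{-3/2},\qquad \|JG\|+\|GJ\|\le C\lambda^{-3/4},\qquad \|JGJ\|\le C,
\]
where $C$ depends only on $\mathcal T$, and not on $b$ or $\Lambda$.
\end{myLem}

\begin{IEEEproof}
If $C_*\omega^2\le1/(4h^2)$, then $\lambda=h^{-2}$, and Lemma~\ref{lem:3} with a Neumann series gives $\|G\|\le4h^2$. Otherwise $\lambda\le4C_*\omega^2$. Since $M$ is self-adjoint,~\eqref{eq:phi} places the numerical range of $M+\Phi$ in the half-plane $\Im z\ge c_*\omega^3$. Hence $G$ exists and $\|G\|\le1/(c_*\omega^3)$. The first bound follows in both cases.

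Let $R_\mu=(M+\mu)^{-1}$ for $\mu>0$. From~\eqref{eq:trace} and $\|J\|\le1$ we get
\[
\|JR_\mu\|=\|R_\mu J\|\le C\min(\mu^{-1/4},\mu^{-1}).
\]
As $R_\lambda=\int_\lambda^\infty R_\mu^2\,d\mu$, this implies $\|JR_\lambda J\|\le C\int_0^\infty\min(\mu^{-1/2},\mu^{-2})\,d\mu\le C$. Now use $\|\Phi-\lambda\|\le C\lambda$, $\lambda\le\Omega^2$, and the identities
\[
G=R_\lambda-R_\lambda(\Phi-\lambda)G=R_\lambda-G(\Phi-\lambda)R_\lambda .
\]
They bound $\|JG\|$ and $\|GJ\|$ by $C\lambda^{-1/4}(1+\lambda^{-1/2})\le C\lambda^{-3/4}$. Finally,
\[
\|JGJ\|\le\|JR_\lambda J\|+\|JR_\lambda\|\,\|\Phi-\lambda\|\,\|GJ\|\le C+C\lambda^{-1/4}\lambda\,\lambda^{-3/4}\le C .
\]
\end{IEEEproof}

\subsection{Amplification Analysis}

The four lemmas combine to give the main result.

\begin{myTheo}\label{thm:1}
Consider a compact set $\mathcal T$ of types satisfying~\eqref{eq:stab} and~\eqref{eq:good}. There are $b,\Lambda,\Delta,c,C$, depending only on $\mathcal T$, such that the multiscale topology has the following properties for every $N$ and every assignment of types in $\mathcal T$ to its first $N$ followers.
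\begin{enumerate}
\item The topology is a $\Delta$-sparse weighted DAG, and all closed-loop poles have real part at most $-c$.
\item For all $a_0,w_1,\dots,w_N\in\mathcal L_2$,
\begin{equation}\label{eq:main}
\Big(\frac1N\sum_{i=1}^N\|e_i\|^2\Big)^{1/2}\le CL^{7/2}\Big(\|a_0\|+\max_i\|w_i\|\Big).
\end{equation}
In particular $\gamma_{\rm rms}\le CL^{7/2}$. In addition, $\gamma_{\rm all}\le C\sqrt N\,L^3$.
\item If the followers are identical, then $\gamma_{\max}\le CL^{9/2}$.
\end{enumerate}
\end{myTheo}

\begin{IEEEproof}
By Lemmas~\ref{lem:2} and~\ref{lem:4}, we can fix $b$ and $\Lambda$ so large that $\|Y\|_p\le1$ and $\|JGJ\|\,\|Y\|_p\le1/2$ for $p=1,2$, all $h$, all assignments, and all $\omega\in[0,\Omega]$. Statement 1) follows from Lemma~\ref{lem:1}, the factorization of~\eqref{eq:char}, and compactness. By conjugate symmetry, we only need to consider $\omega\ge0$.

\emph{Inversion.} For $\omega\le\Omega$, the operator $\mathcal A_\omega=M+\Phi-JYJ$ has the inverse
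\begin{equation}\label{eq:inverse}
\mathcal A_\omega^{-1}=G+GJY\sum_{n\ge0}(JGJY)^nJG ,
\end{equation}
whose norm is at most $C\lambda^{-3/2}\le Ch^3$. For $\omega\ge\Omega$ we have $\|(I+\Phi)^{-1}\|\le1/2$ and $\|QE\|\le1$, so a Neumann series gives $\|\mathcal A_\omega^{-1}\|\le1$.

\emph{Support.} Let $\mathcal X_+$ be the subspace of functions supported in $[0,\infty)$. It is invariant under $Q$, $E$, and $\Phi$. For $\omega\ge\Omega$, the Neumann series shows that $\mathcal A_\omega$ maps $\mathcal X_+$ onto itself. On $[0,\Omega]$, the restrictions of $\mathcal A_\omega$ to $\mathcal X_+$ are norm-continuous in $\omega$ and uniformly bounded below. By the method of continuity, they are all onto. Hence $\mathcal A_\omega^{-1}\mathcal X_+=\mathcal X_+$ for every $\omega\ge0$.

\emph{Return to the platoon.} By the average of a function over a cell of level $l$, we mean the average of its component $l$. Take any $\tilde d\in\mathcal X_+$ whose average over $I_i$ is $d_i(j\omega)$ for $i\le N$, and let $f=\mathcal A_\omega^{-1}\tilde d$. Average the equation $\mathcal A_\omega f=\tilde d$ over $I_i$. The term $QEf$ produces the weights~\eqref{eq:weights}. Cells in $(-\infty,0)$ contribute nothing, since $f\in\mathcal X_+$. Every other cell of positive weight precedes $I_i$, and so has level below $h$. Thus the averages of $f$ over $I_1,\dots,I_N$ solve~\eqref{eq:loop}. That system is triangular with a nonzero diagonal, so the averages equal $e_i(j\omega)$.

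\emph{Statement 2).} Choose $\tilde d$ constant on each of the first $N$ cells and zero elsewhere. Then
\begin{equation}\label{eq:weighted}
\sum_{i=1}^N|I_i|\,|e_i(j\omega)|^2\le\|f\|^2\le Ch^6\sum_{i=1}^N|I_i|\,|d_i(j\omega)|^2 .
\end{equation}
Integrate over $\omega$ and apply~\eqref{eq:d}. Lemma~\ref{lem:1} gives $1\le|I_i|\le N$ and $\sum_i|I_i|\le hN$, which yield the bound on $\gamma_{\rm all}$ and~\eqref{eq:main}.

\emph{Statement 3).} Let $w=0$. All $d_i$ then equal one number $\bar d$, with $|\bar d|\le C|a_0(j\omega)|$. For $\omega\ge\Omega$, we have $|1+\phi|\ge2$ and the row sums of $W$ are at most one, so~\eqref{eq:loop} gives $\max_i|e_i|\le|\bar d|$.

Let $\omega\le\Omega$. Now $\Phi$ is a scalar, so $G$, $JG$, $GJ$, and $JGJ$ are Fourier multipliers. Their norms for $p=1$ and $p=2$ coincide, and~\eqref{eq:inverse} gives $\|\mathcal A_\omega^{-1}\|_1\le Ch^3$. Fix a smooth function $\chi$ supported in $(0,1)$ with integral one, and choose
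\[
\tilde d_l(y)=\bar d\sum_{n=0}^{N-1}\chi(y-n)\qquad(0\le l<h).
\]
This function has the required averages. Since $\hat\chi$ decays rapidly and the Dirichlet kernel has $\mathcal L_1$ norm $O(L)$ on each period,
\[
\|\tilde d\|_1=\frac{\sqrt h\,|\bar d|}{2\pi}\int|\hat\chi(\xi)|\left|\frac{\sin(N\xi/2)}{\sin(\xi/2)}\right|d\xi\le C\sqrt h\,L\,|\bar d| .
\]
Therefore $|e_i|\le\|f\|_1\le CL^{9/2}|\bar d|$.
\end{IEEEproof}

The topology depends neither on $N$ nor on the order of the vehicle types, so followers can be appended without changing any existing link or gain. All eigenvalues of $I-W$ equal one. The conflict between a spectral gap and moderate amplification, found for chains in~\cite{herman}, is thus absent here.

\begin{myRem}
The leader's degree can be bounded too. Let $\bar T=\sup_{\mathcal T}\|T\|_{\mathcal H_\infty}$. Place in front of the platoon a complete tree of $O(L)$ followers, with a fixed branching number of at least $\max(2,\bar T^4)$. Let each follower that listened to the leader listen to its own leaf instead. The depth $n$ of the tree satisfies $n\bar T^n\le C\sqrt L$. In the tree $e_i=T_i(e_{\rm parent}+d_i)$, and the errors of the leaves enter~\eqref{eq:weighted} as additional terms in $d_i$. For identical vehicles, the leaves act as one leader with acceleration $T^na_0$. Hence~\eqref{eq:main} and statement 3) persist with an extra factor $\sqrt L$.
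\end{myRem}

\begin{myRem}
The Riccati design in~\cite[Theorem 3]{zheng} satisfies~\eqref{eq:good} whenever $\tau\le\sqrt3$. It uses positive multiples of the LQR gain $(k_p,k_v,k_a)$ for the state weight $\varepsilon I_3$ and unit input weight. Comparing coefficients in the return difference identity gives
\[
k_p^2=\varepsilon,\qquad k_v^2=\varepsilon+2k_p(1+k_a),\qquad (1+k_a)^2=1+\varepsilon+2\tau k_v .
\]
Since $k_p$, $k_v$, and $1+k_a$ are positive by stability, we get $1+k_a>\max(1,k_p)$ and $k_v>\sqrt3\,k_p$.
\end{myRem}

\section{Limitations of Sparse Topologies}\label{sec:4}

We next show that a logarithmic factor is necessary in Theorem~\ref{thm:1} and that the threshold in~\eqref{eq:good} cannot be lowered. These bounds do not require acyclicity.

\begin{myTheo}\label{thm:2}
Consider an asymptotically stable platoon with types satisfying~\eqref{eq:stab}, on any $\Delta$-sparse weighted directed graph. Let $\Delta\ge2$, and let $N$ be sufficiently large in terms of $\Delta$.
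\begin{enumerate}
\item If $\kappa_{ip}\le\bar\kappa$ for all $i$, then $\gamma_{\rm rms}\ge cL$ and $\gamma_{\rm all}\ge c\sqrt{N/L}$, where $c>0$ depends only on $\Delta$ and $\bar\kappa$.
\item If the followers are identical and $\kappa_v<\tau\kappa_p$, then $\gamma_{\rm rms}\ge cN^c$, where $c>0$ depends only on $\Delta$ and the type.
\end{enumerate}
\end{myTheo}

\begin{IEEEproof}
The matrix $W$ is nonnegative with row sums at most one, so its spectral radius $\varrho\le1$ is an eigenvalue. Stability and~\eqref{eq:char} at $s=0$ give $\varrho<1$. Let $D_i$ be the number of hops on a shortest path from the leader to $i$. Then
\begin{equation}\label{eq:survive}
(W^n\mathbf 1)_i=1\qquad(0\le n<D_i).
\end{equation}
At most $2L\Delta^D$ followers have $D_i\le D$. So at least half of the followers satisfy
\begin{equation}\label{eq:far}
D_i\ge\log_\Delta\frac N{4L}\ge cL .
\end{equation}

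At $s=0$, equations~\eqref{eq:loop} and~\eqref{eq:survive} give $|H_i(0)|\ge\bar\kappa^{-1}\sum_{n\ge0}(W^n\mathbf 1)_i\ge D_i/\bar\kappa$. This proves the first bound. The constant disturbance $w_i=\kappa_{ip}a_{i0}/\bar a_i$ has $|w|^2\le\bar\kappa^2\Delta L$ and produces the steady state $e=\mathbf 1$. This proves the second bound.

In statement 2), condition~\eqref{eq:stab} forces $\kappa_a>0$ and
\[
\mu:=\frac{\tau\kappa_p-\kappa_v}{\kappa_a\kappa_v}\in(0,1).
\]
The cubic $\tau s^3+s^2+(1-\varrho)K(s)$ divides~\eqref{eq:char}, so it is Hurwitz. Hence $(1+(1-\varrho)\kappa_a)\kappa_v>\tau\kappa_p$, that is, $\varrho<1-\mu$. At $\omega_*=\sqrt{\mu\kappa_v/\tau}$ we have
\[
K(j\omega_*)=\frac{\kappa_v}\tau(1+j\tau\omega_*),\qquad \phi(j\omega_*)=-\mu .
\]
Equation~\eqref{eq:loop} is then solved by a convergent series whose terms have one sign:
\[
|H_i(j\omega_*)|=\frac\tau{\kappa_v}\sum_{n\ge0}\frac{(W^n\mathbf 1)_i}{(1-\mu)^{n+1}}\ge\frac\tau{\kappa_v}(1-\mu)^{-D_i}.
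\]
The claim follows from~\eqref{eq:far}.
\end{IEEEproof}

Theorems~\ref{thm:1} and~\ref{thm:2} give a dichotomy. Take a compact set of types in~\eqref{eq:stab}, none of which has $\kappa_v=\tau\kappa_p$, and a sufficiently large $\Delta$. If every type satisfies~\eqref{eq:good}, the best $\Delta$-sparse topology has a worst-case $\gamma_{\rm rms}$ between $cL$ and $CL^{7/2}$. If one type violates it, the worst case over assignments is at least a power of $N$. In the first situation the optimal $\gamma_{\rm all}$ is $\sqrt N$ up to logarithmic factors, and a DAG attains this order. By contrast, sparse unweighted undirected topologies with common fixed gains have $\gamma_{\rm all}\ge cN/L$~\cite{zhengH}.

\begin{myRem}
It is observed in~\cite[Remark 4]{zheng} that acceleration feedback widens the stability region from~\eqref{eq:good} to~\eqref{eq:stab}. Theorem~\ref{thm:2} shows the cost of using the added gains: throughout the interior of the added region, no sparse topology achieves polylogarithmic amplification.
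\end{myRem}

\section{An Explicit Design with Two Neighbors}\label{sec:5}

The degree in Theorem~\ref{thm:1} is a large constant, and the links are weighted. Neither feature is needed for identical vehicles that are well damped.

Write $i=2^l(2n+1)$ and call $l$ the \emph{rank} of $i$. In the \emph{ruler topology}, a follower of rank $l$ listens with unit weight to
\begin{itemize}
\item the nearest follower ahead of rank $l+1$, or the leader if there is none;
\item the nearest follower ahead of rank $l-1$, if $l\ge1$.
\end{itemize}
For example, follower $12$ listens to $8$ and $10$. Each follower is heard by at most three others, and the leader is heard by followers $1,2,4,8,\dots$ only. A follower of rank $l$ looks at most $3\cdot2^l$ places ahead. The average link therefore spans $O(L)$ vehicles, although the longest spans a fixed fraction of the platoon.

\begin{myTheo}\label{thm:3}
Consider identical followers on the ruler topology, with fixed $\tau>0$, $\kappa_v>0$, and $\kappa_a\ge0$ such that $2\tau\kappa_v<1+2\kappa_a$. For every sufficiently small $\kappa_p>0$, there is a constant $C$ such that the platoon is stable and $\gamma_{\max}\le CL^5$ for all $N$.
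\end{myTheo}

\begin{IEEEproof}
Stability follows from~\eqref{eq:stab}. Let $h=\lfloor\log_2N\rfloor+1$, so that all ranks are below $h$. Fix $\omega>0$, and let $F_i=1-\omega^2H_i(j\omega)$ be the frequency response from $a_0$ to $a_i$. Then $F_0=1$, and $F_i$ is $T(j\omega)$ times the mean of $F_r$ over the vehicles to which $i$ listens. We must show that $|F_i-1|\le Ch^5\omega^2$.

\emph{1) Relevant frequencies.} Expanding $|T|^2$ shows that
\begin{equation}\label{eq:band}
|T(j\omega)|>1\iff\omega^2(1+2\kappa_a-2\tau\kappa_v+\tau^2\omega^2)<2\kappa_p .
\end{equation}
Outside this band, $|F_i|\le1$ by induction and $\omega$ is bounded away from zero, so the claim holds. Inside it, $\omega=O(\sqrt{\kappa_p})$. As $\kappa_p\to0$, we then have $K\to0$, $|\phi|\le\omega|1+j\tau\omega|/\kappa_v\to0$, and by~\eqref{eq:im},
\[
\frac{\Im\phi}{|\phi|^{3/2}}=\frac{\kappa_v-\tau\kappa_p+\tau\kappa_a\omega^2}{|K|^{1/2}|1+j\tau\omega|^{3/2}}\to\infty,
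\]
all uniformly in the band. Write $1+\phi=\cosh\sigma$, with $\sigma=\alpha+j\beta$ small and $\alpha\ge0$. Then $|\phi|\sim|\sigma|^2/2$ and $\Im\phi=\sinh\alpha\sin\beta$. Also $|\cosh\sigma|^2=\sinh^2\alpha+\cos^2\beta<1$. Given a large absolute constant $\Gamma$, we can therefore take $\kappa_p$ so small that, throughout the band,
\[
0<\alpha<\beta,\qquad \alpha\ge\Gamma|\sigma|^2,\qquad\text{and hence}\quad|\sigma|\le1/\Gamma .
\]

\emph{2) The stationary profile.} For $0\le l\le h$, put $z_l=\cosh(l\sigma)$ and $\eta_l=|\sigma|^2/|z_l|^2$. We have $|z_l|^2=\sinh^2(l\alpha)+\cos^2(l\beta)$. If $l|\sigma|\le1$, then $|z_l|\ge1/2$. Otherwise $l\alpha\ge\Gamma|\sigma|\ge1/l$ and $|z_l|\ge\sinh(l\alpha)$. In both cases
\begin{equation}\label{eq:z}
e^{l\alpha}/(6h)\le|z_l|\le e^{l\alpha},\qquad \eta_l\le4/\Gamma^2 .
\end{equation}
Group the indices $l$ according to $n=\lfloor l\beta/\pi\rfloor+1\le h$. In group $n$,
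\[
|z_l|^2\ge c\big[(\Gamma n\beta)^2+(l\beta-(n-\tfrac12)\pi)^2\big].
\]
The second term comes from the cosine. For the first, note that $l\beta\ge1$ implies $l\beta\ge n$ and so $l\alpha\ge\Gamma n\beta$, while $l\beta<1$ implies $n=1$ and $|z_l|\ge1/2\ge\Gamma\beta/2$. Since $|\sigma|^2\le2\beta^2$, the sum of $\eta_l$ over group $n$ is at most $C/(\Gamma n)$. Thus, with an absolute constant $C$,
\begin{equation}\label{eq:eta}
\sum_{l=0}^h\eta_l\le\frac C\Gamma\ln(2h).
\end{equation}

\emph{3) Recursion for differences.} Process the followers in order. Let $z_lx_l$ be the value $F_r$ of the latest follower of rank $l$, or $1$ if there is none. In particular $x_h=1/z_h$ at all times. Put $\delta_l=x_l-x_{l+1}$ for $0\le l<h$. Since $T=1/z_1$, a follower of rank $0$ sets $\delta_0$ to zero. A follower of rank $l\ge1$ replaces $x_l$ by $\pi_l^+x_{l+1}+\pi_l^-x_{l-1}$, where
\[
\pi_l^\pm=\frac{z_{l\pm1}}{2z_1z_l}=\frac{1\pm t_l}2,\qquad t_l=\tanh\sigma\,\tanh(l\sigma).
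\]
Equivalently, it performs the update
\begin{equation}\label{eq:update}
(\delta_{l-1},\delta_l)\leftarrow(\pi_l^+,\pi_l^-)\,(\delta_{l-1}+\delta_l).
\end{equation}
We have $|t_l|^2\le2(|\sigma|^2+\eta_l)$, and so $|\pi_l^+|+|\pi_l^-|\le(1+|t_l|^2)^{1/2}\le1+|\sigma|^2+\eta_l$. Define
\[
\varepsilon_l=\frac\alpha2+4\sum_{r=0}^h(1.05)^{-|l-r|}\eta_r,\qquad U_l=e^{2(\varepsilon_0+\dots+\varepsilon_l)} .
\]
For large $\Gamma$, these numbers satisfy
\begin{equation}\label{eq:eps}
\varepsilon_{l+1}\le1.05\,\varepsilon_l,\quad \varepsilon_l=O(1/\Gamma),\quad |\pi_l^\pm|=\tfrac12+O(1/\Gamma),\quad |\pi_l^+|+|\pi_l^-|\le1+\tfrac14\varepsilon_l ,
\end{equation}
and~\eqref{eq:eta} gives $e^{l\alpha}\le U_l\le Che^{l\alpha}$.

\emph{4) A nonincreasing potential.} For $i=2^l(2n+1)$ with $l\le h$, let $V(i)=U_l$ if $n$ is odd, and $V(i)=U_le^{\varepsilon_l}$ if $n$ is even. After $i$ followers have been processed, set
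\[
\Psi_i=\sum_{l=0}^{h-1}|\delta_l|\,V(i_l),
\]
where $i_l$ is the first integer greater than $i$ whose rank is $l$ or $l+1$. A follower of rank $0$ cannot increase $\Psi$.

Let $i=2^l(2n+1)$ with $l\ge1$. Before its update, both $\delta_{l-1}$ and $\delta_l$ have weight $V(i)$, and the update affects no other term. Afterwards, $\delta_{l-1}$ has weight $V(i+2^{l-1})=U_{l-1}$. The new weight of $\delta_l$ is $V(i+2^{l+1})=U_le^{\varepsilon_l}$ if $n$ is odd, and $V(i+2^l)\le U_{l+1}e^{\varepsilon_{l+1}}$ if $n$ is even. By~\eqref{eq:update} and~\eqref{eq:eps}, the sum of the two affected terms is multiplied by at most
\[
\begin{aligned}
|\pi_l^+|e^{-2\varepsilon_l}+|\pi_l^-|e^{\varepsilon_l}&\le1-0.25\,\varepsilon_l+O(\varepsilon_l/\Gamma)&&(n\text{ odd}),\\
|\pi_l^+|e^{-3\varepsilon_l}+|\pi_l^-|e^{2.15\varepsilon_l}&\le1-0.175\,\varepsilon_l+O(\varepsilon_l/\Gamma)&&(n\text{ even}).
\end{aligned}
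\]
Both factors are at most one for large $\Gamma$, so $\Psi_i\le\Psi_0$. For a follower $i$ of rank $l$, it follows that
\[
|F_i-z_l/z_h|\le|z_l|\sum_{r\ge l}|\delta_r|\le\Psi_i\le\Psi_0 .
\]

Initially $\delta_l=1/z_l-1/z_{l+1}$. By~\eqref{eq:z}, $\Psi_0\le Ch^3$ and $|z_l/z_h|\le6h$, so $|F_i-1|\le Ch^3$. If $h|\sigma|>1$, this is at most $Ch^5|\sigma|^2$. If $h|\sigma|\le1$, then $|z_l|\ge1/2$ and $|z_{l+1}-z_l|\le Ch|\sigma|^2$. In that case $\Psi_0\le Ch^3|\sigma|^2$ and $|z_l/z_h-1|\le Ch^2|\sigma|^2$. Since $|\sigma|^2\le C|\phi|\le C\omega^2$, the claim follows in both cases.
\end{IEEEproof}

\begin{myRem}
One neighbor is not enough. If every follower listens to a single vehicle, a stable topology is a tree, and $F_i=T^{D_i}$ for identical vehicles. By~\eqref{eq:band} and~\eqref{eq:far}, a sparse tree has $\gamma_{\rm rms}\ge cN^c$ for every fixed $\kappa_p>0$, however small.
\end{myRem}

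\section{Conclusion}\label{sec:6}

This paper has examined disturbance amplification in constant-spacing platoons with fixed gains, $\kappa_a\ge0$, and sparse interactions of unrestricted range. Three results were proved: (1) for compact sets of types with $\kappa_v>\tau\kappa_p$, a weighted DAG combines a size-independent stability margin with polylogarithmic amplification, in root mean square for heterogeneous vehicles and vehicle by vehicle for identical ones (Theorem~\ref{thm:1}); (2) logarithmic growth is unavoidable, and polynomial growth is unavoidable for identical vehicles with $\kappa_v<\tau\kappa_p$ (Theorem~\ref{thm:2}); (3) two unweighted neighbors suffice for identical vehicles with $2\tau\kappa_v<1+2\kappa_a$ and a small position gain (Theorem~\ref{thm:3}).

These are scaling laws. The constants have not been optimized, and no advantage over trees is claimed for short platoons. The exact power of $\log N$ and the boundary case $\kappa_v=\tau\kappa_p$ remain open. We also do not know whether a sparse DAG can give a polylogarithmic bound for every single vehicle under every heterogeneous arrangement.

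\end{document}
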